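\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Tc}{\mathscr{T}_{\rm com}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\eop}{\hfill$\square$\medskip}

\title{\bf Consensus over Connectivity-Independent Random Graphs: An Exact Worst-Case Borel--Cantelli Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$ nodes that average over a random sequence of digraphs with weights bounded below, where at time $k$ each node performs its update only with probability $P_k$. Shi, Anderson and Johansson proved almost sure consensus when the graphs are rooted independently in time with probability at least $q>0$, $P_k$ is non-increasing, and $\sum_kP_k^{n-1}=\infty$. We find the exact condition. Let the update probabilities $P_k$ and the connectivity probabilities $q_k$ be arbitrary, and let the graphs and weights be independent of the update trials. Then all such processes reach almost sure consensus if and only if one explicit series diverges. For non-increasing $q_k$ the condition is $\sum_kP_kq_k^{n-1}=\infty$, and for constant $q_k$ it is $\sum_kP_k=\infty$. The worst-case $\epsilon$-computation time is the time at which the series reaches order $\log(1/\epsilon)$, with constants depending only on $n$. The same upper bounds hold for arc-independent graphs with a rooted basic graph, and they are sharp when that graph is a path. Finally, for constant $q_k$ and node-dependent probabilities $P_k^i$ with slowly changing ratios, we show that $\sum_k\min_iP_k^i=\infty$ suffices, even if the graphs depend on the states and the connectivity events are only asymptotically uncorrelated.
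\end{abstract}

\section{Introduction}

Repeated local averaging is a basic step in distributed estimation, optimization and coordination \cite{TBA,JLM}. In an unreliable network it can fail in two ways: links may be absent, and nodes may skip their updates. This paper determines how much of each kind of failure a directed network can tolerate.

The deterministic theory goes back to the study of inhomogeneous Markov chains \cite{Hajnal,Seneta}. With weights bounded below, consensus holds if the union of the graphs over every interval of some fixed length is rooted, that is, contains a directed spanning tree \cite{Moreau,CMA}. It can fail with three nodes if the intervals grow \cite{Moreau,BHOT}. Charron-Bost, F\"ugger and Nowak \cite{CFN} showed that $n-1$ rooted graphs suffice for a contraction when all nodes update. For a continuous-time model on a fixed rooted graph, Cicolani, Continelli and Pignotti \cite{CCP} recently proved consensus when the link activity decays no faster than $t^{-1/\gamma}$, where $\gamma$ is the largest distance from the root.

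For random graphs, exact conditions are known for stationary ergodic processes \cite{TSJ} and for independent, strongly aperiodic processes whose expected weights are balanced across every cut \cite{TN}. Qin, Cao and Anderson \cite{QCA} give a sufficient condition in terms of scrambling products over intervals of fixed length. Parasnis, Verma, Franceschetti and Touri \cite{PVFT} show that a time-varying voter model reaches agreement exactly when its mean chain is ergodic.

Shi, Anderson and Johansson \cite{SAJ} considered directed processes with neither stationarity nor balance, in which each node updates with a probability $P_k$ that may tend to zero. When each arc of a fixed rooted graph appears independently in time with probability bounded below, they proved that $\sum_kP_k=\infty$ is necessary and sufficient for almost sure consensus. When only the events that the graph is rooted are independent, again with probability bounded below, they obtained the sufficient condition $\sum_kP_k^{n-1}=\infty$ for non-increasing $P_k$, and suggested that it is close to tight.

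We replace that condition by one that is necessary and sufficient for the whole class of processes, for arbitrary $P_k$ and arbitrary connectivity probabilities $q_k$. It shows that the exponent $n-1$ belongs to $q_k$ and not to $P_k$.

\subsection{Problem Definition}

We use the model of \cite{SAJ}. Let $\mathrm V=\{1,\dots,n\}$ with $n\ge2$, and let $\mathrm G_k=(\mathrm V,\mathrm E_k)$, $k\ge0$, be random digraphs. The neighbor set $\mathrm N_i(k)$ consists of $i$ and all $j$ with $(j,i)\in\mathrm E_k$. From $x(0)=x^0\in\mathbb R^n$ the states evolve by
\begin{equation}\label{alg}
x_i(k+1)=\chi_i(k)\sum_{j\in\mathrm N_i(k)}a_{ij}(k)x_j(k)+\big(1-\chi_i(k)\big)x_i(k).
\end{equation}

\noindent{\bf Assumption} {\it (Weights Rule).} The possibly random matrices $A(k)=[a_{ij}(k)]$ are stochastic. For a constant $0<\eta\le1/2$, we have $a_{ij}(k)\ge\eta$ if $j\in\mathrm N_i(k)$, and $a_{ij}(k)=0$ otherwise.

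\medskip
The trials $\chi_i(k)$ are independent Bernoulli variables with deterministic means $P_k\in(0,1)$, and they are independent of the graphs and weights. These conditions on the trials are relaxed in Subsection~\ref{sec:mixing}.

Put $\HH(k)=\max_ix_i(k)-\min_ix_i(k)$, which is non-increasing.

\begin{definition}
Algorithm \eqref{alg} achieves global a.s.\ consensus if $\HH(k)\to0$ almost surely for every $x^0$. Its $\epsilon$-computation time is
\[
\Tc(\epsilon)=\sup_{x^0:\,\HH(0)>0}\ \inf\big\{k:\ \PP\big(\HH(k)\ge\epsilon\HH(0)\big)\le\epsilon\big\}.
\]
\end{definition}

\begin{definition}[\cite{SAJ}]
The process $\langle\mathrm G_k\rangle$ is connectivity-independent if the events $\{\mathrm G_k\text{ is rooted}\}$ are independent. It is arc-independent with basic graph $\mathcal G^\dag=(\mathrm V,\mathcal E^\dag)$ if the events $\{e(k)\in\mathrm E_k\}$ are independent for every deterministic sequence of arcs $e(k)\in\mathcal E^\dag$.
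\end{definition}

Neither property requires the graphs themselves to be independent.

\subsection{Main Results}

Let $\langle q_k\rangle$ be any sequence in $[0,1]$. Define
\[
b_k=\eta P_kq_k,\qquad \lambda_k=1-(1-\eta)P_k,
\]
and, for $0\le t\le\infty$,
\begin{equation}\label{gamma}
\Gamma(t)=\sum_{0\le k_1<\dots<k_{n-1}<t}\ b_{k_1}\cdots b_{k_{n-1}}\prod_{\substack{k_1<l<k_{n-1}\\ l\notin\{k_1,\dots,k_{n-1}\}}}\lambda_l .
\end{equation}
We begin with an impossibility result.

\begin{theorem}\label{thm:imp}
For any $n$, $\eta$, $\langle P_k\rangle$ and $\langle q_k\rangle$ there are independent weighted graphs $\mathrm G_k$, containing the path $1\to2\to\dots\to n$ with probability $q_k$, for which the following hold.

(i) If $\Gamma(\infty)<\infty$, then $\PP(\HH(k)\to0)=0$ for almost every $x^0$.

(ii) For $0<\epsilon<1/2$,
\[
\Tc(\epsilon)\ge\inf\Big\{t:\ \Gamma(t)\ge2^{1-n}\log\frac1{2\epsilon}\Big\}.
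\]
\end{theorem}

Our main theorem is the converse.

\begin{theorem}\label{thm:con}
Let $\langle\mathrm G_k\rangle$ be connectivity-independent with $\PP(\mathrm G_k\text{ is rooted})\ge q_k$ for all $k$. Then
\begin{equation}\label{rate}
\EE[\HH(t)]\le n\exp\big(-(2n)^{-5n}\,\Gamma(t)\big)\HH(0),\qquad t\ge0.
\end{equation}
Consequently, Algorithm \eqref{alg} achieves global a.s.\ consensus if $\Gamma(\infty)=\infty$, and
\[
\Tc(\epsilon)\le\inf\Big\{t:\ \Gamma(t)\ge(2n)^{5n}\log\frac n{\epsilon^2}\Big\}.
\]
\end{theorem}

The same series controls arc-independent graphs.

\begin{theorem}\label{thm:arc}
Let $\langle\mathrm G_k\rangle$ be arc-independent with a rooted basic graph $\mathcal G^\dag$, and let $\PP(e\in\mathrm E_k)\ge q_k$ for all $e\in\mathcal E^\dag$ and all $k$. Then all conclusions of Theorem~\ref{thm:con} hold.
\end{theorem}

The series simplifies when $q_k$ is monotone. No regularity of $P_k$ is needed for this.

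\begin{corollary}\label{cor}
If $\langle q_k\rangle$ is non-increasing, then for every finite $t$
\begin{equation}\label{mono}
0\le\frac{\eta^{n-1}}{(1-\eta)^{n-2}}\sum_{k<t}P_kq_k^{n-1}-\Gamma(t)\le n-2 .
\end{equation}
Thus $\Gamma(\infty)=\infty$ if and only if $\sum_kP_kq_k^{n-1}=\infty$. In particular, a connectivity-independent process with $\inf_k\PP(\mathrm G_k\text{ is rooted})>0$ gives global a.s.\ consensus if and only if $\sum_kP_k=\infty$.
\end{corollary}

\subsection{Remarks}

By Theorems~\ref{thm:imp} and~\ref{thm:con}, the data $n,\eta,\langle P_k\rangle,\langle q_k\rangle$ guarantee consensus for every connectivity-independent process exactly when $\Gamma(\infty)=\infty$. Necessity is meant in this worst-case sense, since a particular process may converge although $\Gamma(\infty)<\infty$. Likewise, Theorem~\ref{thm:imp} shows that Theorem~\ref{thm:arc} is sharp when the basic graph is a directed path. We do not claim sharpness for other basic graphs.

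The last statement of Corollary~\ref{cor} lowers the exponent in \cite[Theorem 2]{SAJ} from $n-1$ to $1$ and removes its monotonicity assumption. For fixed $n$ and constant $P_k=P$, $q_k=q$, the worst-case computation time for $\epsilon\le1/4$ has the exact order
\[
P^{-1}(\eta q)^{-(n-1)}\log(1/\epsilon).
\]
The bounds in \cite[Theorems 2 and 3]{SAJ} have orders $P^{-(n-1)}(\eta q)^{-(n-1)^2}\log(1/\epsilon)$ and $P^{-1}(\eta q)^{-(n-1)|\mathcal E^\dag|}\log(1/\epsilon)$, respectively.

A term of \eqref{gamma} describes information that crosses $n-1$ arcs, at times $k_1,\dots,k_{n-1}$, and is diluted by the factor $\lambda_l$ at each time $l$ at which it waits. The main step, Lemma~\ref{lem:cascade}, shows that certain order statistics of the states grow at least as they would along a fixed path, up to constants, even when the root and the spanning tree keep changing.

Several ingredients have earlier sources. Sums of ordered states were used for cut-balanced systems by Hendrickx and Tsitsiklis \cite{HT}. Lemma~\ref{lem:pair} is the coalescing-walk argument for the voter model \cite{HL}; see \cite{PVFT} for time-varying chains. The process of Theorem~\ref{thm:imp} combines the winning-streak chain \cite{LP} with the resetting idea behind the counterexamples in \cite{Moreau,BHOT}. The logarithmic potential in Appendix~B is in the spirit of the average Lyapunov functions of population dynamics \cite{Hofbauer}.

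\subsection{Paper Organization}

Section~\ref{sec:con} proves Theorem~\ref{thm:con} and Corollary~\ref{cor}, and Section~\ref{sec:arc} proves Theorem~\ref{thm:arc}. Section~\ref{sec:ext} gives examples and treats joint connectivity, mixing graphs and node-dependent probabilities. Section~\ref{sec:end} concludes. Theorem~\ref{thm:imp} is proved in Appendix~A, and the result on mixing graphs in Appendix~B.

\subsection*{Notation and Terminologies}

A digraph is \emph{rooted} (quasi-strongly connected in \cite{SAJ}) if some node, called a root, has a directed path to every other node. The joint graph on a time interval is the union of the graphs in that interval. Sequences are written $\langle\cdot\rangle$, and $\mathbf 1\{\cdot\}$ is an indicator. Throughout,
\[
d=n-1,\qquad K=n(2n)^d,\qquad \osc(x)=\max_ix_i-\min_ix_i .
\]
The Dobrushin coefficient of a stochastic matrix $M$ has the two standard expressions \cite{Seneta}
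\[
\tau(M)=1-\min_{i,j}\sum_v\min\{M_{iv},M_{jv}\}=\max\{\osc(Mx):\ \osc(x)\le1\}.
\]

\section{Connectivity-Independent Graphs}\label{sec:con}

We first record some properties of the series. We then prove two lemmas on stochastic matrices and combine them.

\subsection{The Series}

For nonnegative sequences $b$ and $\lambda$, let $R_{s,t}(b,\lambda)$ be the sum \eqref{gamma} taken over $s\le k_1<\dots<k_d<t$. For the sequences of Section~1 we write $\Gamma(s,t)=R_{s,t}(b,\lambda)$. They satisfy the hypothesis of the next lemma, because $\eta\le1/2$ gives $\eta P_k\le\min\{\lambda_k,1-\lambda_k\}$.

\begin{lemma}\label{lem:series}
Suppose $0\le b_k\le\min\{\lambda_k,1-\lambda_k\}$ for all $k$. Then

(i) $R_{s,t+1}\le R_{s,t}+1$, and $R_{s,t}\le R_{s,a}+R_{a,t}+d-1$ for $s\le a\le t$;

(ii) $R_{s,t}(b,\lambda)\le2^{d-1}R_{s,t}(b,\lambda-b)$.
\end{lemma}
{\it Proof.} Since $b_k\le1-\lambda_k$, telescoping gives, for every $a$,
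\begin{equation}\label{tel}
\sum_{k\ge a}b_k\prod_{a\le l<k}\lambda_l\le1,\qquad \sum_{k<a}b_k\prod_{k<l<a}\lambda_l\le1 .
\end{equation}

(i) By repeated use of \eqref{tel}, the terms with $k_d=t$ sum to at most one. For each $1\le j<d$, so do the terms with $k_j<a\le k_{j+1}$.

(ii) Write each $\lambda_l$ as $(\lambda_l-b_l)+b_l$ and expand. In a resulting product, let $l_1<\dots<l_d$ be the first $d$ times that carry a factor $b$. Then $l_1=k_1$ and $l_d\le k_d$, and the factors with indices in $[l_1,l_d]$ form a term of $R_{s,t}(b,\lambda-b)$. Fix $l_1,\dots,l_d$, and fix which of them belong to $\{k_1,\dots,k_d\}$. There are at most $2^{d-1}$ choices for the latter. After recombining $(\lambda_l-b_l)+b_l$ for $l>l_d$, the remaining factors sum to at most one by \eqref{tel}. \eop

\subsection{Stochastic Matrices}

Write \eqref{alg} as $x(k+1)=W(k)x(k)$. Averaging $W(k)$ over the trials alone gives
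\[
M(k)=(1-P_k)I+P_kA(k).
\]
The diagonal entries of $M(k)$ are at least $\lambda_k$, and $M_{ij}(k)\ge\eta P_k$ whenever $(j,i)\in\mathrm E_k$. Put $M(t,s)=M(t-1)\cdots M(s)$.

\begin{lemma}\label{lem:pair}
For deterministic times $0=t_0<\dots<t_m\le t$,
\[
\EE[\HH(t)]\le(n-1)\,\HH(0)\ \EE\prod_{r=0}^{m-1}\Big(1-\frac1n\big[1-\tau\big(M(t_{r+1},t_r)\big)\big]^2\Big).
\]
\end{lemma}
{\it Proof.} Condition on $\langle A(k)\rangle$, and let $D_{ij}(k)$ be the conditional mean of $|x_i(k)-x_j(k)|$. We have
\[
x_i(k+1)-x_j(k+1)=\sum_{u,v}W_{iu}(k)W_{jv}(k)\big(x_u(k)-x_v(k)\big).
\]
For $i\ne j$, rows $i$ and $j$ of $W(k)$ and the vector $x(k)$ are conditionally independent. Also $D_{ii}=0$. Hence $D(k+1)\le M(k)D(k)M(k)^{\sf T}$ entrywise. With $Q=M(t_{r+1},t_r)$ this gives $D(t_{r+1})\le QD(t_r)Q^{\sf T}$. Since $D(t_r)$ has zero diagonal,
\[
D_{ij}(t_{r+1})\le\Big(1-\sum_vQ_{iv}Q_{jv}\Big)\max_{u,v}D_{uv}(t_r).
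\]
By the Cauchy--Schwarz inequality, $\sum_vQ_{iv}Q_{jv}\ge\sum_v\min\{Q_{iv},Q_{jv}\}^2\ge(1-\tau(Q))^2/n$. Iterate over $r$, use $\HH(t)\le\sum_{i\ge2}|x_i(t_m)-x_1(t_m)|$, and take expectations. \eop

For $x\in\mathbb R^n$ with smallest entry $h$ and largest entry $H$, let
\[
y_i=\min\{x_i-h,\ H-x_i\}
\]
be the distance from $x_i$ to the nearer extreme. Arrange these numbers as $\mu_1\ge\dots\ge\mu_n$, and put $\mu_0=\osc(x)/2$. Then $\mu_0\ge\mu_1$ and $\mu_{n-1}=\mu_n=0$. For $1\le j\le d$ define
\[
s_j(x)=\mu_j+\dots+\mu_n=\min_{T\subseteq\mathrm V,\ |T|=n-j+1}\ \sum_{i\in T}y_i .
\]

\begin{lemma}\label{lem:cascade}
Let $M$ be stochastic with diagonal entries at least $\lambda$, and let $0\le\beta\le\lambda$. Suppose the arcs $(l,i)$ with $l\ne i$ and $M_{il}\ge\beta$ form a rooted graph, as they always do when $\beta=0$. Then for all $x$ and $1\le j\le d$,
\[
s_j(Mx)\ge\lambda s_j(x)+\frac\beta2\,\mu_{j-1}(x)-n\big[\osc(x)-\osc(Mx)\big].
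\]
\end{lemma}
{\it Proof.} Let $x^+=Mx$ and $\tilde y_i=\min\{x_i^+-h,\ H-x_i^+\}$, where $h$ and $H$ are still the extremes of $x$. Then $\tilde y_i\ge\lambda y_i$ for all $i$. Each extreme moves by at most $\osc(x)-\osc(x^+)$. With $\theta=\mu_{j-1}/2$, it therefore suffices to prove
\begin{equation}\label{claim}
\sum_{i\in T}\tilde y_i\ge\lambda s_j(x)+\beta\theta\qquad\text{whenever }|T|=n-j+1 .
\end{equation}
This is clear if $\theta=0$. Otherwise $0<\theta\le\osc(x)/4$, so the sets
\[
L=\{i:\ x_i-h<\theta\},\qquad U=\{i:\ H-x_i<\theta\}
\]
are nonempty and disjoint. We distinguish two cases.

\begin{itemize}
\item[(i)] Some $i\in L\cup U$ lies outside $T$. Then $j\ge2$, and the set $T\cup\{i\}$ shows that
\[
\sum_{l\in T}y_l\ge s_{j-1}(x)-y_i\ge s_j(x)+\theta .
\]
Multiplying by $\lambda\ge\beta$ gives \eqref{claim}.

\item[(ii)] $L\cup U\subseteq T$. A root lies outside one of these two sets, by symmetry outside $L$. Hence there are $l\notin L$ and $i\in L$ with $M_{il}\ge\beta$. Here $y_i=x_i-h<\theta$, so
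\[
x_i^+-h\ge\lambda y_i+\beta\theta,\qquad H-x_i^+\ge\lambda\big(\osc(x)-y_i\big)\ge\lambda(y_i+\theta).
\]
Thus $\tilde y_i\ge\lambda y_i+\beta\theta$. Adding $\tilde y_v\ge\lambda y_v$ for the other $v\in T$ gives \eqref{claim}. \eop
\end{itemize}

\subsection{Proof of Theorem \ref{thm:con}}

The following proposition contains the part of the argument that is shared with the arc-independent case.

\begin{proposition}\label{prop:main}
Let $\sigma_0,\dots,\sigma_d$ be nonnegative functions on $\mathbb R^n$ with $\sigma_0=\osc$ and $\sigma_d=0$. Let the pairs $(J_k,u_k)\in\{1,\dots,d\}\times\{0,1\}$ be independent over $k$, with $\PP(J_k=j,\,u_k=1)=q_k/d$ for each $j$. Put
\[
\beta_k=\eta P_ku_k,\qquad \beta_{k,j}=\beta_k\mathbf 1\{J_k=j\}.
\]
Suppose that almost surely, for all $x$, $k$ and $1\le j\le d$,
\begin{equation}\label{cascade}
\sigma_j(M(k)x)\ge(\lambda_k-\beta_k)\sigma_j(x)+\beta_{k,j}\,\sigma_{j-1}(x)-K\big[\osc(x)-\osc(M(k)x)\big].
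\end{equation}
Then \eqref{rate} holds.
\end{proposition}
{\it Proof.} The proof has three steps. In the first two, a finite interval $[s,t)$ is fixed.

\medskip\noindent Step 1. We bound $\tau(M(t,s))$ on each sample path. Put $w_d(k)=1$ for all $k$. For $1\le j<d$ put $w_j(t)=0$ and
\[
w_j(k)=(\lambda_k-\beta_k)w_j(k+1)+\beta_{k,j+1}w_{j+1}(k+1),\qquad s\le k<t .
\]
These numbers lie in $[0,1]$. Let $z(k+1)=M(k)z(k)$ with $z(s)$ arbitrary, and set
\[
F(k)=\sum_{j=1}^dw_j(k)\sigma_j(z(k)).
\]
Multiply \eqref{cascade} by $w_j(k+1)$ and sum over $j$. Using $\sigma_d=0$, we get
\[
F(k+1)\ge F(k)+\beta_{k,1}w_1(k+1)\osc(z(k))-dK\big[\osc(z(k))-\osc(z(k+1))\big].
\]
Now $F(s)\ge0=F(t)$, and $\osc(z(k))$ is non-increasing. Summing over $k$ yields
\[
Y\osc(z(t))\le dK\big[\osc(z(s))-\osc(z(t))\big],
\]
where
\[
Y=\sum_{k=s}^{t-1}\beta_{k,1}w_1(k+1)=\sum_{s\le k_1<\dots<k_d<t}\ \prod_{j=1}^d\beta_{k_j,j}\prod_{\substack{k_1<l<k_d\\ l\notin\{k_1,\dots,k_d\}}}(\lambda_l-\beta_l).
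\]
Since $z(s)$ was arbitrary and $dK+1\le nK$,
\begin{equation}\label{xi}
1-\tau(M(t,s))\ge\frac Y{dK+Y}\ge\frac{\min\{Y,1\}}{nK}=:\xi(s,t).
\end{equation}
The variable $\xi(s,t)$ depends only on the pairs $(J_k,u_k)$ with $s\le k<t$.

\medskip\noindent Step 2. We show that
\begin{equation}\label{xi2}
\Gamma(s,t)\ge1\quad\Longrightarrow\quad\EE[\xi(s,t)^2]\ge(2n)^{-4n}.
\end{equation}
By independence and Lemma~\ref{lem:series}(ii),
\[
\EE Y=d^{-d}R_{s,t}(b,\lambda-b)\ge2(2d)^{-d}.
\]
Given the pairs, mark the times $k\in[s,t)$ independently. The mark is the number $J_k$ with probability $\beta_k$, a blank with probability $\lambda_k-\beta_k$, and a cross otherwise. Let $N$ count the occurrences of $1,2,\dots,d$ in this order with only blanks between them. Then $Y$ is the conditional mean of $N$, so $\EE\min\{Y,1\}\ge\PP(N\ge1)$.

The marks are also independent unconditionally, and distinct occurrences occupy disjoint intervals. Conditioning on the time at which the first occurrence ends therefore gives $\EE N\le\PP(N\ge1)(1+\EE N)$. Consequently
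\[
\EE\min\{Y,1\}\ge\frac{\EE Y}{1+\EE Y}\ge(2d)^{-d}.
\]
Thus $\EE\xi(s,t)\ge n^{-2}(2n)^{-2d}\ge(2n)^{-2n}$, and Jensen's inequality gives \eqref{xi2}.

\medskip\noindent Step 3. Let $t_0=0$, and let $t_{r+1}$ be the first time with $\Gamma(t_r,t_{r+1})\ge1$, as long as there is one. Given $t$, let $m$ be the last index with $t_m\le t$. By Lemma~\ref{lem:series}(i), $\Gamma(t_r,t_{r+1})\le2$ for each $r<m$, and
\[
\Gamma(t)\le2m+(d-1)m+1=nm+1 .
\]
The variables $\xi(t_r,t_{r+1})$ are independent. With $c=(2n)^{-5n}$, Lemma~\ref{lem:pair}, \eqref{xi} and \eqref{xi2} give
\[
\EE[\HH(t)]\le(n-1)e^{-m(2n)^{-4n}/n}\HH(0)\le(n-1)e^{-cnm}\HH(0)\le(n-1)e^{c}e^{-c\Gamma(t)}\HH(0).
\]
Since $(n-1)e^c\le n$, this proves \eqref{rate}. \eop

\noindent{\it Proof of Theorem~\ref{thm:con}.} Thin the events $\{\mathrm G_k\text{ is rooted}\}$ with auxiliary independent coins. This gives independent indicators $u_k$ with $\EE u_k=q_k$ such that $\mathrm G_k$ is rooted whenever $u_k=1$. Let the $J_k$ be uniform on $\{1,\dots,d\}$, independent of each other and of everything else.

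Take $\sigma_0=\osc$ and $\sigma_j=(2n)^js_j$ for $1\le j\le d$. Then $\sigma_d=0$. Moreover $(2n)^j\mu_{j-1}/2\ge\sigma_{j-1}$: for $j=1$ this follows from $n\ge2$, and for $j\ge2$ from $s_{j-1}\le n\mu_{j-1}$. Lemma~\ref{lem:cascade} with $\lambda=\lambda_k$ and $\beta=\beta_k$ now implies \eqref{cascade}, and Proposition~\ref{prop:main} gives \eqref{rate}.

If $\Gamma(\infty)=\infty$, the non-increasing sequence $\HH(t)$ tends to zero in mean, hence almost surely. The bound on $\Tc(\epsilon)$ follows from \eqref{rate} by Markov's inequality. \eop

\noindent{\it Proof of Corollary~\ref{cor}.} Consider independent trials with success probabilities $\pi_k=1-\lambda_k=(1-\eta)P_k$, and put $r=\eta/(1-\eta)\le1$. The term of \eqref{gamma} indexed by $k_1<\dots<k_d$ equals $r^dq_{k_1}\cdots q_{k_d}$ times the probability that $k_1,\dots,k_d$ are consecutive success times.

Bounding each $q_{k_j}$ above by $q_{k_1}$ gives $\Gamma(t)\le r^d\sum_{k<t}\pi_kq_k^d$. Every success except the first $d-1$ ends a string of $d$ consecutive successes. Bounding each $q_{k_j}$ below by $q_{k_d}$ thus gives
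\[
\Gamma(t)\ge r^d\Big(\sum_{k<t}\pi_kq_k^d-(d-1)\Big).
\]
This proves \eqref{mono}, and sufficiency in the last statement follows from Theorem~\ref{thm:con}. For necessity, if $\sum_kP_k<\infty$ then with positive probability no node ever updates, as in \cite[Theorem 1]{SAJ}. \eop

\section{Arc-Independent Graphs}\label{sec:arc}

An arc-independent process may never produce a rooted graph, so Lemma~\ref{lem:cascade} is no longer enough. We build the functions $\sigma_j$ from a spanning tree of the basic graph.

\medskip\noindent{\it Proof of Theorem~\ref{thm:arc}.} List the nodes as $v_0,\dots,v_d$ so that, for each $j\ge1$, some arc $e_j\in\mathcal E^\dag$ leads from $\{v_0,\dots,v_{j-1}\}$ to $v_j$. Take the $J_k$ as before. Given $\langle J_k\rangle$, the events $\{e_{J_k}\in\mathrm E_k\}$ are independent, and the probability of the $k$th depends only on $k$ and $J_k$ and is at least $q_k$. Thinning them produces pairs $(J_k,u_k)$ as in Proposition~\ref{prop:main}, with $e_{J_k}\in\mathrm E_k$ whenever $u_k=1$.

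For $x$ with extremes $h$ and $H$, put
\[
\alpha_j=\min_{l\le j}(x_{v_l}-h),\qquad\alpha_j'=\min_{l\le j}(H-x_{v_l}),\qquad\sigma_j(x)=\alpha_j+\alpha_j'.
\]
Then $\sigma_0=\osc$ and $\sigma_d=0$. Define $\tilde\alpha_j$ and $\tilde\alpha_j'$ in the same way from the entries of $M(k)x$, keeping $h$ and $H$. Then
\[
\sigma_j(M(k)x)=\tilde\alpha_j+\tilde\alpha_j'-\big[\osc(x)-\osc(M(k)x)\big].
\]
We always have $\tilde\alpha_j\ge\lambda_k\alpha_j$. If $u_k=1$ and $J_k=j$, the arc $e_j$ has weight at least $\beta_k$ in $M(k)$, and so
\[
\tilde\alpha_j\ge\min\{\lambda_k\alpha_{j-1},\ \lambda_k\alpha_j+\beta_k\alpha_{j-1}\}\ge(\lambda_k-\beta_k)\alpha_j+\beta_k\alpha_{j-1}.
\]
The last step uses $\alpha_{j-1}\ge\alpha_j$ and $\lambda_k\ge\beta_k$. The same inequalities hold for the primed quantities. Adding them gives \eqref{cascade}, so Proposition~\ref{prop:main} gives \eqref{rate}. The other conclusions follow as in Theorem~\ref{thm:con}. \eop

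\section{Examples, Joint Connectivity, and Mixing}\label{sec:ext}

We first evaluate the criterion in two cases. We then extend it to graphs that are only jointly rooted. Finally, for connectivity probabilities bounded below, we weaken the assumptions on the graphs and the trials.

\subsection{Examples}

\noindent{\bf Example 1} [Power Laws]. Let $P_k=(k+2)^{-\alpha}$ and $q_k=q(k+2)^{-\gamma}$, with $\alpha>0$, $\gamma\ge0$ and $0<q\le1$. By Corollary~\ref{cor}, consensus is guaranteed exactly when
\[
\alpha+(n-1)\gamma\le1 .
\]
Theorem 2 of \cite{SAJ} covers the case $\gamma=0$, $\alpha\le1/(n-1)$.

\medskip\noindent{\bf Example 2} [Sparse Connectivity]. Let $P_k=P$ and $a>0$. Let $q_k=1$ at times $t_2<t_3<\cdots$ with $t_{m+1}-t_m=\lceil a\log m\rceil$, and $q_k=0$ otherwise. Put $\lambda=1-(1-\eta)P$. The terms of \eqref{gamma} with $k_1=t_m$ sum to within constant factors of $\lambda^{(n-2)a\log m}$. Indeed, the tuple $(t_m,\dots,t_{m+n-2})$ gives the lower bound, and summing a geometric series for each of the $n-2$ gaps gives the upper bound. So consensus is guaranteed exactly when
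\[
(n-2)\,a\,\log\frac1{1-(1-\eta)P}\le1 .
\]
Here $\sum_kP_kq_k^{n-1}$ diverges for every $a$. Thus monotonicity cannot be dropped from Corollary~\ref{cor}, and in general the threshold depends on $\eta$.

\subsection{Joint Connectivity}

Let $0=C_0<C_1<\cdots$ be deterministic, and call $I_m=[C_m,C_{m+1})$ a frame. For a sequence $\langle q_m\rangle$ in $[0,1]$ put
\[
\underline P_m=\min_{k\in I_m}P_k,\qquad\Lambda_m=\prod_{k\in I_m}\lambda_k,\qquad\hat b_m=\eta\underline P_m\Lambda_mq_m .
\]
For general digraphs, \cite[Proposition 1]{SAJ} gives a sufficient condition when the frames have a fixed length. The following condition is exact in that case, and also for some frames of unbounded length.

\begin{proposition}\label{prop:joint}
Consider the processes whose joint graphs on the frames $I_m$ are connectivity-independent and are rooted with probability at least $q_m$. If $R_{0,\infty}(\hat b,\Lambda)=\infty$, all of them give global a.s.\ consensus. The converse holds if $\sup_m\sum_{k\in I_m}P_k<\infty$.
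\end{proposition}
{\it Proof.} The matrix $M(C_{m+1},C_m)$ has diagonal entries at least $\Lambda_m$. Its entry on any arc of the joint graph is at least $\eta\underline P_m\Lambda_m$, as one sees by using that arc once and diagonal entries at all other times. Also $\eta\underline P_m\Lambda_m\le\min\{\Lambda_m,1-\Lambda_m\}$. Apart from Lemma~\ref{lem:pair}, which allows arbitrary intervals, these are the only properties of $M(k)$, $\lambda_k$ and $\eta P_k$ used in the proof of Theorem~\ref{thm:con}. That proof, with frames in place of single times, gives the first claim.

For the converse, suppose $R_{0,\infty}(\hat b,\Lambda)<\infty$. In each frame choose a time at which $P_k=\underline P_m$. Take the process of Theorem~\ref{thm:imp} with connectivity probability $q_m$ at that time and zero at the other times. The term of its series $\Gamma$ that uses frames $m_1<\dots<m_d$ is at most $(\Lambda_{m_1}\cdots\Lambda_{m_d})^{-1}$ times the corresponding term of $R_{0,\infty}(\hat b,\Lambda)$. Since $\lambda_k\ge\eta^{P_k}$, the hypothesis bounds the $\Lambda_m$ away from zero. Hence $\Gamma(\infty)<\infty$, and consensus fails. \eop

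\subsection{Mixing Graphs and Node-Dependent Probabilities}\label{sec:mixing}

In this subsection the graphs and weights may depend on the states, and the trials of different nodes may be correlated and have different means. We keep the weights rule. We assume that there is a filtration $\langle\mathcal F_k\rangle$ such that $\mathrm G_k$, $A(k)$ and the trials before time $k$ are $\mathcal F_k$-measurable, and
\[
\PP\big(\chi_i(k)=1\mid\mathcal F_k\big)=P_k^i
\]
for deterministic numbers $P_k^i\in(0,1]$. Write
\[
P_k=\min_iP_k^i,\qquad S_t=\sum_{k<t}P_k,\qquad\rho_i(k)=P_k/P_k^i .
\]
We say that the ratios \emph{change slowly} if
\begin{equation}\label{slow}
\sum_{k<t}|\rho_i(k+1)-\rho_i(k)|=o(S_t)\qquad\text{for every }i .
\end{equation}
When $S_t\to\infty$, this holds if all nodes share one arbitrary sequence of probabilities. It also holds if each $\rho_i$ is monotone, so the nodes may operate on different time scales.

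Fix $B\ge1$, and use the frames $I_m=[mB,(m+1)B)$ with $\underline P_m$ as above.

\begin{theorem}\label{thm:mix}
Suppose $S_t\to\infty$ and \eqref{slow} holds. Fix $x^0$.

(i) Almost surely, either $\HH(k)\to0$ or, as $N\to\infty$,
\[
\sum_{m<N}\underline P_m\,\mathbf 1\{\text{the joint graph on }I_m\text{ is rooted}\}=o(S_{NB}).
\]

(ii) Suppose also that $B=1$ or $\langle P_k\rangle$ is non-increasing. Let $\mathcal C_m$ be events of probability at least $q>0$ on which the joint graph on $I_m$ is rooted. Then $\PP(\HH(k)\to0)\ge q$. This probability equals one if
\begin{equation}\label{cov}
\lim_{l\to\infty}\ \sup_m\big|\PP(\mathcal C_m\cap\mathcal C_{m+l})-\PP(\mathcal C_m)\PP(\mathcal C_{m+l})\big|=0 .
\end{equation}
\end{theorem}

Connectivity $*$-mixing in the sense of \cite{SAJ} implies \eqref{cov}. Hence the condition $\sum_kP_k^{n-1}=\infty$ in \cite[Theorem 4(i)]{SAJ} can also be replaced by the necessary condition $\sum_kP_k=\infty$. For non-increasing $P_k$, part (ii) further covers the processes of Theorem~\ref{thm:arc} with constant $q_k>0$: take $B=d$, and let $\mathcal C_m$ be the event that $e_1,\dots,e_d$ appear in turn during $I_m$.

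\medskip\noindent{\bf Example 3} [Several Time Scales]. Let the trials be independent with $P_k^i=(k+2)^{-\alpha_i}$, $\alpha_i>0$. For the graph processes in Theorem~\ref{thm:mix}(ii) that satisfy \eqref{cov}, consensus is guaranteed exactly when $\max_i\alpha_i\le1$. Sufficiency holds because the $\rho_i$ are monotone. If some $\alpha_i>1$, then node $i$ never updates with positive probability, and consensus fails on a fixed star directed away from another node.

\medskip\noindent{\bf Example 4} [Oscillating Ratios]. Condition \eqref{slow} cannot be omitted, even if every graph is rooted and every $\langle P_k^i\rangle$ is non-increasing. Let $n=3$ and $x^0=(0,1,1)$, with independent trials and weight $1/2$ on each arc. For $m=4,5,\dots$ run two phases:
\begin{itemize}
\item[(a)] $\ell_m$ steps on the path $1\to2\to3$, with all probabilities equal to $p_m=1/(m\ell_m)$;
\item[(b)] $\ell_m'$ steps on the path $1\to3\to2$, with $P_k^1=P_k^2=p_m$ and $P_k^3=p_{m+1}$.
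\end{itemize}
Start with $\ell_4=1$. Choose $\ell_m'$ so that $(1-p_m/2)^{\ell_m'}\le m^{-2}$, and then $\ell_{m+1}\ge\ell_m$ so that $\ell_m'p_{m+1}\le m^{-2}$. Then $\sum_kP_k\ge\sum_m1/m=\infty$.

Let $g=\EE[x_3-x_2]$. Inductively, $|g|\le1/m$ at the start of (a), $|g|\le2/m$ during (a), and $|g|\le2/m^2\le1/(m+1)$ at the end of (b). So $\EE x_3$ falls by at most $m^{-2}$ in each phase. Since $x_1=0$ at all times, $\EE\HH(k)\ge1-2\sum_{m\ge4}m^{-2}>1/3$ for all $k$.

\section{Conclusions}\label{sec:end}

For connectivity-independent graphs that do not depend on the update trials, the series $\Gamma$ decides whether almost sure consensus is guaranteed, and it determines the order of the worst-case computation time. When the connectivity probability is bounded below, the threshold is $\sum_kP_k=\infty$ for every network size. This condition remains sufficient for mixing and state-dependent graphs. We have not determined the optimal dependence of the constants on $n$, nor an exact criterion when node-dependent update probabilities are combined with vanishing connectivity probabilities.

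\bigskip
\noindent{\Large\bf Appendices}

\subsection*{Appendix A. Proof of Theorem \ref{thm:imp}}

Declare each time $k$ \emph{open} with probability $q_k$, independently. Node $1$ never has an incoming arc. A node $i\ge2$ uses the following weights, where weights on the same node are added:
\begin{itemize}
\item at a time that is not open, $\eta$ on itself and $1-\eta$ on node $n$;
\item at an open time, $\eta$ on itself and $\eta$ on node $i-1$, with the remaining $1-2\eta$ placed on node $n$ if $\eta\le1/3$ and on itself if $\eta>1/3$.
\end{itemize}
Let $\mathrm G_k$ be the graph of the positive weights. The weights rule holds, and $\mathrm G_k$ contains the path $1\to\dots\to n$ exactly at the open times.

For $i\ge2$, row $i$ of $\EE W(k)$ is the law of the following step. The walker \emph{moves} to $i-1$ with probability $b_k$, \emph{stays} with probability $\lambda_k'$, and otherwise \emph{resets} to $n$. Here $\lambda_k'=\lambda_k$ if $\eta\le1/3$, and $\lambda_k'=\lambda_k+(1-2\eta)P_kq_k$ if $\eta>1/3$. In both cases
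\[
\lambda_k'-b_k\le\lambda_k,\qquad b_k\le\min\{\lambda_k',1-\lambda_k'\}.
\]
Mark the times independently as move, stay or reset with these probabilities.

Let $x^*=(0,1,\dots,1)$, and let $x^{(s)}(t)$ be the solution of \eqref{alg} started from $x^*$ at time $s$. The $W(k)$ are independent. Hence $\EE x_n^{(s)}(t)$ is the probability that a walker starting at $n$ and following the marks at times $t-1,\dots,s$ does not reach node $1$. To reach node $1$ it needs $d$ moves with no reset between them.

Let $\mathcal R_k$ be the event that $k$ is marked move and some interval $[k,k']$ with $k'<t$ contains $d$ moves and no reset. Then $\PP(\mathcal R_k)\le b_k\le1/2$. By Lemma~\ref{lem:series}(ii),
\[
\sum_{k=s}^{t-1}\PP(\mathcal R_k)=R_{s,t}(b,\lambda')\le2^{d-1}R_{s,t}(b,\lambda'-b)\le2^{d-1}\Gamma(s,t).
\]
Each $\mathcal R_k$ is increasing for the order reset $<$ stay $<$ move. Harris's inequality \cite{Harris} states that decreasing events determined by independent, totally ordered variables are positively correlated. Together with $1-p\ge e^{-2p}$ on $[0,1/2]$, it gives
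\begin{equation}\label{lower}
\EE x_n^{(s)}(t)\ge\prod_{k=s}^{t-1}\big(1-\PP(\mathcal R_k)\big)\ge\exp\big(-2^d\,\Gamma(s,t)\big).
\end{equation}

\noindent{\it Proof of (i).} Take $x^0=x^*$. Then $x_1=0$ at all times and $x(s)\ge\eta^sx^*$ entrywise, so $\HH(t)\ge\eta^s\osc(x^{(s)}(t))$. The last oscillation is non-increasing in $t$ and lies between $x_n^{(s)}(t)$ and $1$. By \eqref{lower}, for every $s$,
\[
\PP\Big(\lim_t\HH(t)>0\Big)\ge\exp\big(-2^d\,\Gamma(s,\infty)\big).
\]
If $\Gamma(\infty)<\infty$, the right side tends to one as $s\to\infty$. Thus, almost surely, the initial values that lead to consensus form a linear subspace that does not contain $x^*$. Such a subspace has Lebesgue measure zero, and Fubini's theorem proves the claim.

\medskip\noindent{\it Proof of (ii).} Take $x^0=x^*$. If $\Gamma(t)<2^{-d}\log(1/(2\epsilon))$, then \eqref{lower} gives $\EE\HH(t)>2\epsilon$. As $\HH(t)\le1=\HH(0)$, we get $\PP(\HH(t)\ge\epsilon)\ge\EE\HH(t)-\epsilon>\epsilon$. \eop

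\subsection*{Appendix B. Proof of Theorem \ref{thm:mix}}

\noindent{\it Proof of (i).} Put $\kappa=\log(1/\eta)$.

\medskip\noindent Step 1. We bound the average logarithmic gap between a node and its neighbors. Fix a time $s$ and a rational $\varepsilon\in(0,1/4)$, and work on the event $\{\HH(s)>0\}\in\mathcal F_s$. For $k\ge s$ define
\[
z_i(k)=\frac{x_i(k)-\min_jx_j(s)}{\HH(s)}\in[0,1],\qquad f_i(k)=\log\big(\varepsilon+z_i(k)\big),
\]
\[
g_i(k)=\max_{j\in\mathrm N_i(k)}\big(f_j(k)-f_i(k)\big)\ge0,\qquad\Delta_i(k)=\log\sum_ja_{ij}(k)e^{f_j(k)-f_i(k)} .
\]
These variables are $\mathcal F_k$-measurable, and $f_i(k+1)-f_i(k)=\chi_i(k)\Delta_i(k)$. Both $|f_i(k)|$ and $|\Delta_i(k)|$ are at most $L=\log(1+1/\varepsilon)$. The weights rule gives
\begin{equation}\label{delta}
g_i(k)-\kappa\le\Delta_i(k)\le g_i(k).
\end{equation}

Summation by parts and \eqref{slow} show that
\[
\sum_{k=s}^{t-1}\rho_i(k)\chi_i(k)\Delta_i(k)=\sum_{k=s}^{t-1}\rho_i(k)\big(f_i(k+1)-f_i(k)\big)=o(S_t).
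\]
The martingale differences $\rho_i(k)(\chi_i(k)-P_k^i)\Delta_i(k)$ have variance at most $L^2P_k$, and $\sum_kP_k/S_{k+1}^2<\infty$. By $L^2$ martingale convergence and Kronecker's lemma \cite{Durrett}, their sum up to time $t$ is almost surely $o(S_t)$. Subtracting, we find $\sum_{k=s}^{t-1}P_k\Delta_i(k)=o(S_t)$. By \eqref{delta}, almost surely
\begin{equation}\label{avg}
\limsup_{t\to\infty}\frac1{S_t}\sum_{k=s}^{t-1}P_k\,g_i(k)\le\kappa .
\end{equation}
The same holds for the gaps $g_i'(k)$ defined from $1-z_i(k)$ in place of $z_i(k)$. Outside one null set, these bounds hold for all $i$, $s$ and rational $\varepsilon$. Note that $\kappa$ does not depend on $\varepsilon$.

\medskip\noindent Step 2. We show that without consensus, every rooted frame produces a large gap. Take a sample path outside the null set with $\lim_k\HH(k)>0$. Given $\varepsilon$, choose $s$ with $\lim_k\HH(k)\ge(1-\varepsilon)\HH(s)$. Then $\min_iz_i(k)\le\varepsilon$ and $\max_iz_i(k)\ge1-\varepsilon$ for all $k\ge s$.

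Let $a=mB\ge s$, and suppose the joint graph on $I_m$ has a root $r$. If $z_r(a)\ge1/2$, follow a simple path in that graph from $r$ to a node minimizing $z_i(a)$. Over the arcs $(j,i)$ of this path, the differences $f_j(a)-f_i(a)$ sum to at least $\log(1/(4\varepsilon))$. Each such arc is present at some $k\in I_m$, and at that time $f_j(k)-f_i(k)\le g_i(k)$. Each node lies on at most two of the arcs and is the head of at most one. Therefore, by \eqref{delta},
\[
\log\frac1{4\varepsilon}\le\sum_{k\in I_m}\sum_i\big(g_i(k)+2|\Delta_i(k)|\big)\le\sum_{k\in I_m}\sum_i\big(3g_i(k)+2\kappa\big).
\]
If $z_r(a)<1/2$, the same bound holds with $g_i'$. In either case,
\[
\underline P_m\log\frac1{4\varepsilon}\le\sum_{k\in I_m}P_k\sum_i\big(3g_i(k)+3g_i'(k)+2\kappa\big).
\]
Summing over the rooted frames and using \eqref{avg}, we obtain
\[
\limsup_{N\to\infty}\frac1{S_{NB}}\sum_{m<N}\underline P_m\,\mathbf 1\{\text{the joint graph on }I_m\text{ is rooted}\}\le\frac{8n\kappa}{\log(1/(4\varepsilon))}.
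\]
Letting $\varepsilon\to0$ proves (i).

\medskip\noindent{\it Proof of (ii).} Let $T_N=\sum_{m<N}\underline P_m$. Then $T_N\ge S_{NB}/B-1$. This is clear for $B=1$, and for non-increasing $P_k$ it follows from $P_k\le\underline P_m$ on $I_{m+1}$. The variables
\[
X_N=\frac1{T_N}\sum_{m<N}\underline P_m\mathbf 1\{\mathcal C_m\}
\]
lie in $[0,1]$ and have mean at least $q$. By (i), $X_N\to0$ almost surely on the event that consensus fails. Hence $q\le\limsup_N\EE X_N\le\PP(\HH(k)\to0)$.

Now assume \eqref{cov}. Given $\delta>0$, choose $l$ such that all covariances at lags greater than $l$ are at most $\delta$. Then $\operatorname{Var}X_N\le(2l+1)/T_N+\delta$. Thus $\operatorname{Var}X_N\to0$, and $\PP(X_N\le q/2)\to0$ by Chebyshev's inequality. The event $\{X_N\to0\}$ therefore has probability zero, and so does the failure of consensus. \eop

\begin{thebibliography}{99}

\bibitem{SAJ} G. Shi, B. D. O. Anderson, and K. H. Johansson, ``Consensus over random graph processes: Network Borel--Cantelli lemmas for almost sure convergence,'' {\it IEEE Trans. Inf. Theory}, vol. 61, 2015. arXiv:1112.1336.

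\bibitem{TBA} J. N. Tsitsiklis, D. P. Bertsekas, and M. Athans, ``Distributed asynchronous deterministic and stochastic gradient optimization algorithms,'' {\it IEEE Trans. Autom. Control}, vol. 31, 1986.

\bibitem{JLM} A. Jadbabaie, J. Lin, and A. S. Morse, ``Coordination of groups of mobile autonomous agents using nearest neighbor rules,'' {\it IEEE Trans. Autom. Control}, vol. 48, 2003.

\bibitem{Hajnal} J. Hajnal, ``Weak ergodicity in non-homogeneous Markov chains,'' {\it Proc. Cambridge Philos. Soc.}, vol. 54, 1958.

\bibitem{Seneta} E. Seneta, {\it Non-negative Matrices and Markov Chains}, 2nd ed. Springer, 1981.

\bibitem{Moreau} L. Moreau, ``Stability of multiagent systems with time-dependent communication links,'' {\it IEEE Trans. Autom. Control}, vol. 50, 2005.

\bibitem{CMA} M. Cao, A. S. Morse, and B. D. O. Anderson, ``Reaching a consensus in a dynamically changing environment: A graphical approach,'' {\it SIAM J. Control Optim.}, vol. 47, 2008.

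\bibitem{BHOT} V. D. Blondel, J. M. Hendrickx, A. Olshevsky, and J. N. Tsitsiklis, ``Convergence in multiagent coordination, consensus, and flocking,'' in {\it Proc. IEEE Conf. Decision and Control}, 2005.

\bibitem{CFN} B. Charron-Bost, M. F\"ugger, and T. Nowak, ``Approximate consensus in highly dynamic networks: The role of averaging algorithms,'' in {\it Proc. ICALP}, 2015. arXiv:1408.0620.

\bibitem{CCP} C. Cicolani, E. Continelli, and C. Pignotti, ``Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs,'' arXiv:2608.27263, 2026.

\bibitem{TSJ} A. Tahbaz-Salehi and A. Jadbabaie, ``Consensus over ergodic stationary graph processes,'' {\it IEEE Trans. Autom. Control}, vol. 55, 2010.

\bibitem{TN} B. Touri and A. Nedi\'c, ``Product of random stochastic matrices,'' {\it IEEE Trans. Autom. Control}, vol. 59, 2014. arXiv:1110.1751.

\bibitem{QCA} Y. Qin, M. Cao, and B. D. O. Anderson, ``Lyapunov criterion for stochastic systems and its applications in distributed computation,'' {\it IEEE Trans. Autom. Control}, vol. 65, 2020. arXiv:1902.04332.

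\bibitem{PVFT} R. Parasnis, A. Verma, M. Franceschetti, and B. Touri, ``A random adaptation perspective on distributed averaging,'' arXiv:2206.12709, 2022.

\bibitem{HT} J. M. Hendrickx and J. N. Tsitsiklis, ``Convergence of type-symmetric and cut-balanced consensus seeking systems,'' {\it IEEE Trans. Autom. Control}, vol. 58, 2013.

\bibitem{HL} R. A. Holley and T. M. Liggett, ``Ergodic theorems for weakly interacting infinite systems and the voter model,'' {\it Ann. Probab.}, vol. 3, 1975.

\bibitem{LP} D. A. Levin and Y. Peres, {\it Markov Chains and Mixing Times}, 2nd ed. American Mathematical Society, 2017.

\bibitem{Hofbauer} J. Hofbauer, ``A general cooperation theorem for hypercycles,'' {\it Monatsh. Math.}, vol. 91, 1981.

\bibitem{Harris} T. E. Harris, ``A lower bound for the critical probability in a certain percolation process,'' {\it Proc. Cambridge Philos. Soc.}, vol. 56, 1960.

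\bibitem{Durrett} R. Durrett, {\it Probability: Theory and Examples}, 5th ed. Cambridge University Press, 2019.

\end{thebibliography}

\end{document}
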